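\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{Bayesian Estimation of Latent Variables in Redundant Two-Layered Networks and Its Exact Asymptotic Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
When a hierarchical model has more latent dimensions than the source of the data,
the accuracy of Bayesian label estimation is governed by singularities of the parameter space.
For two-layered binary Bayesian networks, Yamazaki bounded the errors by multiples of $\ln n/n$.
We determine these errors up to $O(1/n)$ for almost every true parameter,
under an explicit condition on the hyperparameters.
For the uniform prior and at least four observable nodes,
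the condition holds for all numbers of true and redundant hidden nodes.
Identifiability is not assumed.
As redundant nodes are added, the marginal-type error has order $1/n$ below an explicit threshold,
$\ln\ln n/n$ at the threshold, and $\ln n/n$ above it.
Thus, contrary to the earlier conclusion, redundant dimensions need not slow the convergence.
In the first phase, we also extend the Fisher information formula
for the leading constant from regular to singular networks.
\newline
{\bf Keywords:}
unsupervised learning, Bayesian networks, Bayesian statistics, singularities, phase transition
\end{abstract}

\section{Introduction}
A hierarchical model explains observable variables by latent ones,
and a basic task of unsupervised learning is to recover the latter.
The number of latent factors is rarely known, so the learning model often has more of them than necessary.
Its Fisher information matrix is then degenerate.
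In this singular case, the free energy is described by the largest pole
of a zeta function and the order of that pole \cite{Watanabe09}.

The pole has been computed for naive Bayesian networks with two classes \cite{Rusakov},
for latent trees \cite{Zwiernik}, and recently for factor analysis \cite{Drton}.
In mixture models, the prior on the mixing ratio decides
whether redundant components are emptied \cite{RM,YK}.
For two-layered networks with several discrete hidden nodes,
upper bounds are known for the free energy \cite{YW} and for its variational approximation \cite{WSW}.

The accuracy of the estimated latent variables was studied by Yamazaki.
The Kullback--Leibler (KL) error has order $1/n$ in regular models \cite{Y14}
and order $\ln n/n$ in mixtures with redundant components \cite{Y16}.
The closest work to ours is \cite{Y}, which defines three errors for redundant dimensions.
Theorem 9 of that paper expresses them through poles and orders that are left undetermined,
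and its Lemma 10 asserts that all three coefficients of $\ln n/n$ are positive.
Its Theorem 13 bounds two of the errors in two-layered networks.

The present paper determines all of these poles and orders in two-layered networks,
for almost every true parameter and a range of priors that includes the uniform one.
We find that the coefficient of $\ln n/n$ can vanish, and we then obtain the true leading term.
The main difficulty is that a large network can express the true distribution
in ways unrelated to the true labels.
We do not classify these expressions.
Instead, we bound the prior probability of a tube around the whole family of networks of the true size,
and then pass from the tube to almost every point of that family.

Section \ref{sec:errors} recalls the error functions,
and Section \ref{sec:analysis} prepares the analytic tools.
The main theorem is stated and proved in Section \ref{sec:BN}.
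Section \ref{sec:dis} discusses its meaning and limits, and Section \ref{sec:conc} concludes.

\section{Error Functions for Multidimensional Latent Variables}
\label{sec:errors}
Let $p(x,y|w)$ be a learning model with $y\in\{0,1\}^K$, and let $\Pi$ be the prior distribution of $w$.
The true model $q$ has $K^*$ latent dimensions, where $1\le K^*<K$.
It generates $n$ independent data $X^n$ together with their labels.
We write $Y^n_s$ for the first $s$ dimensions of these labels.
For $0\le s\le K^*$, define the marginal likelihoods
\begin{align*}
Z_s&=\int\prod_{i=1}^n p(x_i,y_{i1},\dots,y_{is}|w)\,\Pi(dw),\\
Z_C&=\int\prod_{i=1}^n p(x_i,y_{i1},\dots,y_{iK^*},1,\dots,1|w)\,\Pi(dw).
\end{align*}
The joint-type and marginal-type errors of \cite{Y} are
\begin{align*}
D_{r1}(n)=\frac1nE\bigg[\ln\frac{q(Y^n_{K^*}|X^n)}{Z_C/Z_0}\bigg],\qquad
D_s(n)=\frac1nE\bigg[\ln\frac{q(Y^n_s|X^n)}{Z_s/Z_0}\bigg],
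\end{align*}
where the expectation is under the true model.
The first requires the redundant dimensions to take a fixed value.
The second sums out everything except $s$ target dimensions.
In the notation of \cite{Y}, $D_{r2}=D_{K^*}$ and $D_{r3}=D_{K_t}$.

\section{Asymptotic Analysis of the Error Functions}
\label{sec:analysis}
This section reduces the errors to volumes and gives two estimates of such volumes.
The letter $C$ denotes a positive constant that may change from line to line,
and $\asymp$ means equality up to such constants.

\subsection{Free Energy Functions}
Put $F_s(n)=E[\ln\{q(X^n,Y^n_s)/Z_s\}]$ and $F_C(n)=E[\ln\{q(X^n,Y^n_{K^*})/Z_C\}]$. Then
\begin{align}
nD_{r1}(n)=F_C(n)-F_0(n),\qquad nD_s(n)=F_s(n)-F_0(n).\label{eq:rel}
\end{align}
We need the following form of Watanabe's expansion \cite{Watanabe09}, which has a short proof on a finite sample space.
For a positive distribution $q$ on a finite set, equip the functions with sum zero
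with the inner product $\langle h,h'\rangle=\sum hh'/q$.
Let $G$ be a standard Gaussian vector in this space.

\begin{lemma}
\label{lem:FE}
Let $F(n)$ be the free energy, normalized as above, of a model $p_w$ on a finite set.
Suppose that $v(\eps)=\Pi(\|p_w-q\|\le\eps)\asymp\eps^{2\lambda}(\ln 1/\eps)^{m-1}$ as $\eps\to0$, with $m\ge1$. Then
\[
F(n)=\lambda\ln n-(m-1)\ln\ln n+O(1).
\]
If $m=1$ and $\eps^{-2\lambda}\Pi((p_w-q)/\eps\in\cdot)$ converges vaguely to a measure $\nu$, then
\[
F(n)-\lambda\ln n\to-E\ln\int e^{\langle G,h\rangle-\|h\|^2/2}\nu(dh).
\]
\end{lemma}
{\bf (Proof):}
Let $\hat q$ be the empirical distribution, $G_n=\sqrt n(\hat q-q)$, and $h=\sqrt n(p_w-q)$.
The log likelihood ratio is $l_n(h)=n\mathrm{KL}(\hat q\|q)-n\mathrm{KL}(\hat q\|p_w)$.
The chi-square bound and Pinsker's inequality give $l_n(h)\le C\|G_n\|^2-\|h\|^2/C$.
For $\|h\|\le1$ and large $n$, Taylor expansion gives $l_n(h)\ge-C(1+\|G_n\|)$.
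Since $v(\rho\eps)\le C\rho^{2\lambda}v(\eps)$ for $\rho\ge1$, summing over shells yields
\[
\Big|\ln\int e^{l_n}d\Pi-\ln v(n^{-1/2})\Big|\le C(1+\|G_n\|^2).
\]
The right-hand side is bounded in $L^2$, which proves the first claim and uniform integrability.
For the second claim, take a coupling with $G_n\to G$ almost surely.
Then $l_n(h)\to\langle G,h\rangle-\|h\|^2/2$ locally uniformly,
and the same shell bound controls the tails. {\bf (End of Proof)}

\subsection{Volumes of Sublevel Sets}
We use three known results.
The first two follow from resolution of singularities over the reals,
which reduces the integrals to those of monomials \cite{Watanabe09,Saito}.
The third is Main Theorem 0.2(2) of Demailly and Koll\'ar \cite{DK}.
\begin{description}
\item[(R1)] Let $\Pi$ be a product of beta distributions, and let $P\not\equiv0$ be a polynomial map with a zero in the closed unit cube.
Then $\Pi(|P|\le\eps)\sim A\eps^{2\lambda}(\ln1/\eps)^{m-1}$ for some $A,\lambda>0$ and an integer $m\ge1$.
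\item[(R2)] Let $P_i$ be real polynomial maps and $\gamma_i\ge0$.
If $\prod|P_i|^{-2\gamma_i}$ is integrable on a complex neighborhood of a real compact set,
then the same is true for slightly larger exponents, and $\prod|P_i|^{-\gamma_i}$ is integrable on the real set.
\item[(R3)] Let plurisubharmonic functions $\psi_t$ converge to $\psi_0$ in $L^1_{\rm loc}$.
If $e^{-2\gamma\psi_0}$ is integrable near a compact set for some $\gamma>1$,
then $e^{-2\psi_t}\to e^{-2\psi_0}$ in $L^1$ on a neighborhood of that set.
\end{description}
The next estimate is also standard.

\begin{lemma}
\label{lem:poly}
Let $P$ be a polynomial of degree at most $k$ in each variable,
let $\|P\|$ be the largest modulus of its coefficients, and let $0<\gamma<1/k$.
Then $\int|P|^{-\gamma}\le C\|P\|^{-\gamma}$ on a real cube,
and $\int|P|^{-2\gamma}\le C\|P\|^{-2\gamma}$ on a complex polydisc, with $C$ independent of $P$.
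\end{lemma}
{\bf (Proof):}
In one variable, $\|P\|/|P(z)|\le\prod_j(1+|z_j|)/|z-z_j|$, where $z_j$ are the roots.
H\"older's inequality gives the claim.
In several variables, integrate one variable, keep the coefficient polynomial of largest norm, and use induction.
{\bf (End of Proof)}

The following lemma allows us to replace a map by a limiting form.
Part (b) has no logarithmic loss. It is akin to the bounded-density theorems
for maps whose fibers have rational singularities \cite{AA,GHS}.

\begin{lemma}
\label{lem:stab}
Let $P(t,z)$ be a real polynomial map into $\mathbb R^c$, let $\mathcal K$ be a real compact set,
and put $v_t(\eps)=\vol\{z\in\mathcal K:|P(t,z)|\le\eps\}$.
\begin{description}
\item[(a)] Suppose that $|P(0,z)|^{-2\gamma}$ is locally integrable in complex $z$ for all $\gamma<\gamma_0$.
Then, for each $0<\gamma<\gamma_0$, we have $v_t(\eps)\le C\eps^\gamma$ for all $\eps>0$ and all small $t$.
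\item[(b)] Let $\Delta$ be a $c\times c$ minor of $\partial P/\partial z$, and let $0<\kappa\le1$.
Suppose that $|P(0,z)|^{-2\gamma}|\Delta(0,z)|^{-2\kappa}$ is locally integrable in complex $z$ for all $\gamma<c$.
Then $v_t(\eps)\le C\eps^c$ for all $\eps>0$ and all small $t$.
\end{description}
\end{lemma}
{\bf (Proof):}
We may assume that $\eps$ is small. In case (a), read $\kappa=0$ and $\Delta=1$.
Let $\mathcal K'$ be a closed ball containing $\mathcal K$ in its interior.
By (R2) and (R3), the integral of $|P|^{-2\gamma}|\Delta|^{-2\kappa}$
over a complex neighborhood of $\mathcal K'$ is bounded for small complex $t$.
Apply (R2) to the product of $k$ copies of this integrand, with a common $t$ and separate variables $z$.
It shows that
\[
I(t)=\int_{\mathcal K'}|P(t,z)|^{-\gamma}|\Delta(t,z)|^{-\kappa}dz
\]
belongs to $L^k$ on a fixed real neighborhood of $0$, for every $k$.
Moving $t$ by $\eps$ changes $P$ and $\Delta$ by at most $C\eps$,
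and the average of $I$ over a ball of radius $\eps$ is at most $C\eps^{-(\dim t)/k}$.
Starting from a slightly larger $\gamma$ and taking $k$ large, we obtain, uniformly in small $t$,
\begin{align}
\vol\{z\in\mathcal K':|P|\le\eps,\ |\Delta|\le\rho\}\le C\eps^\gamma\rho^\kappa\qquad(\eps\le C\rho).\label{eq:two}
\end{align}
This proves (a).

For (b), take $\gamma=c-\kappa/4$.
By Eq.~(\ref{eq:two}), the part where $|\Delta|\le\sqrt\eps$ has volume $O(\eps^c)$.
For $\rho\ge\sqrt\eps$, let $S=\{z\in\mathcal K:|P|\le\eps,\ \rho<|\Delta|\le2\rho\}$, which is empty unless $\rho\le C$.
Write $z=(z',z'')$ with $\Delta=\det\partial P/\partial z'$, and let $S''$ be the projection of $S$ to $z''$.
B\'ezout's theorem bounds the number of nondegenerate solutions $z'$ for each value of $P$,
so the area formula gives $\vol S\le C\eps^c\rho^{-1}\vol S''$.

At $z\in S$, the inverse of $\partial P/\partial z'$ has norm at most $C/\rho$.
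By the inverse function theorem, a $z'$-ball of radius $\rho/C$
is mapped onto a set containing a ball of radius $\rho^2/C'$ about $P(z)$.
Hence the set $\{z\in\mathcal K':|P|\le2\rho^2,\ |\Delta|\le3\rho\}$
has a section of volume at least $\rho^{2c-1}/C$ above each point of $S''$.
Eq.~(\ref{eq:two}) gives $\rho^{2c-1}\vol S''\le C\rho^{2\gamma+\kappa}$.
Thus $\vol S\le C\eps^c\rho^{\kappa/2}$, and we sum over dyadic $\rho$. {\bf (End of Proof)}

\section{Errors in Two-Layered Bayesian Networks}
\label{sec:BN}
\subsection{Model Settings}
We use the network of \cite{Y}, with $M$ observable and $K$ hidden binary nodes:
\[
p(x,y|w)=\prod_{k=1}^Kg(y_k,a_k)\prod_{m=1}^Mg(x_m,b_{ym}),\qquad g(j,p)=p^{1-j}(1-p)^j.
\]
We call $b_y\in[0,1]^M$ a \emph{row} of the conditional probability table.
Under $\Pi$, all parameters are independent,
with $a_k\sim\mathrm{Beta}(\eta_1,\eta_1)$ and $b_{ym}\sim\mathrm{Beta}(\eta_2,\eta_2)$.
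The true model has $K^*$ hidden nodes and the parameter $w^*=(a^*,b^*)\in(0,1)^d$. We write
\begin{gather*}
R=K-K^*,\qquad N=2^{K^*},\qquad d=K^*+NM,\\
c_s=s+2^s(2^M-1)-d,\qquad \ell=\lceil1/\eta_2\rceil,\qquad\theta=1/\ell.
\end{gather*}
The number $c_s$ increases with $s$ and may be negative. Our condition on the hyperparameters is as follows.
\begin{description}
\item[(A$_s$)] Either $c_s\le0$, or $\eta=\min\{\eta_1,c_s/R\}$ satisfies
$\eta\le\theta\lceil N/4\rceil$ and $\eta<\theta c_s/M$.
\end{description}

\begin{lemma}
\label{lem:cond}
Condition (A$_s$) holds in each of the following cases:
\begin{description}
\item[(a)] $\eta_1\le\theta$, and $(M,K^*,s)$ is not $(2,1,1)$, $(3,2,1)$, or $(3,3,2)$;
\item[(b)] $\eta_1\le\theta\,2^{K^*-2}$ and $2NM\le2^M$;
\item[(c)] $\eta_1$ is arbitrary and $R>\ell\max\{M,4c_s/N\}$.
\end{description}
\end{lemma}
{\bf (Proof):}
Case (c) is immediate, and in case (b) we have $c_s\ge N(M-1)>NM/4$.
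For (a), we show that $c_s>0$ implies $c_s>M$.
With $J=K^*-s$, we have $c_s=2^s(2^M-1-2^JM)-J$, so positivity forces $M+1\le2^{M-J}$.
For $M\ge7$, this gives $c_s\ge2^M/(M+1)-M>M$.
For $M=4,5,6$, it gives $J\le M-3$ and $c_s\ge6,9,12$, respectively.
The remaining positive values are $2^{s+2}$ and $2^s-1$ for $M=3$, and $2^{K^*}$ for $M=2$.
They exceed $M$ outside the listed triples. {\bf (End of Proof)}

In particular, for $M\ge4$ the priors $\eta_1=\eta_2=1$ and $\eta_1=\eta_2=1/2$
are covered for all $K^*$, $K$, and $s$.

\subsection{Asymptotic Errors}
We first define the quantities in the coefficient of $1/n$.
Let $q_s(a,b)$ be the distribution of $(x,y_1,\dots,y_s)$ in a network with $K^*$ hidden nodes,
and let $I_s$ be its $d\times d$ Fisher information matrix at $w^*$.
Use the inner product and the Gaussian vector $G$ of Lemma \ref{lem:FE} for $q_s(w^*)$.
Let $h_s(b)$ be the component of $q_s(a^*,b)-q_s(w^*)$ orthogonal to the $d$ partial derivatives of $q_s$ at $w^*$.
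Define
\[
\Xi_s=\int_{[0,\infty)^R}E_b\big[e^{\langle G,h\rangle-\|h\|^2/2}\big]\prod_{k=1}^R\alpha_k^{\eta_1-1}d\alpha_k,
\qquad h=\sum_{k=1}^R\alpha_kh_s(b^{(k)}),
\]
where $E_b$ averages over tables $b^{(1)},\dots,b^{(R)}$ with independent $\mathrm{Beta}(\eta_2,\eta_2)$ entries.

\begin{theorem}
\label{th:main}
Fix $M$, $1\le s\le K^*<K$, and the hyperparameters.
The following statements hold for Lebesgue almost every $w^*$.
Under (A$_0$),
\begin{align}
D_{r1}(n)=\Big(R\eta_1-\frac{\min\{R\eta_1,c_0\}}2\Big)\frac{\ln n}n
+1_{\{R\eta_1=c_0\}}\frac{\ln\ln n}n+O\Big(\frac1n\Big).\label{eq:r1}
\end{align}
Under (A$_0$) and (A$_s$),
\begin{align}
nD_s(n)=\begin{cases}
\Gamma_s+o(1)&(R\eta_1<c_0),\\[1mm]
\ln\ln n+O(1)&(R\eta_1=c_0),\\[1mm]
\dfrac{\min\{R\eta_1,c_s\}-c_0}2\ln n-1_{\{R\eta_1=c_s\}}\ln\ln n+O(1)&(R\eta_1>c_0),
\end{cases}\label{eq:three}
\end{align}
where $s\ln2\le\Gamma_s<\infty$.
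If $R\eta_1<c_0$ and also $M\ge2K^*+1$, then
\begin{align}
\Gamma_s=\frac12\ln\det(I_sI_0^{-1})+\ln\frac{2^sK!}{(K-s)!}+E[\ln\Xi_0]-E[\ln\Xi_s],\label{eq:Gamma}
\end{align}
and both expectations are finite.
\end{theorem}

\begin{example}
Take the uniform prior, $M=4$, and $K^*=1$, so that $c_0=6$ and $c_1=22$.
The bound of \cite{Y} on $D_{r2}(n)$ is $(R/2)\ln n/n$.
The actual error has order $1/n$ for $R\le5$.
It is asymptotic to $\ln\ln n/n$ for $R=6$, and to $\frac12\min\{R-6,16\}\ln n/n$ for $R\ge7$.
The coefficient of $D_{r1}(n)$, placed between $R/2$ and $R$ in \cite{Y}, is $\max\{R/2,R-3\}$.
\end{example}

\subsection{Proof of Theorem \ref{th:main}}
The theorem will follow from an expansion of the free energy functions.

\begin{lemma}
\label{lem:BNFE}
Let $0\le s\le K^*$ and assume (A$_s$). For almost every $w^*$,
\[
F_s(n)=\frac{d+\min\{R\eta_1,c_s\}}2\ln n-1_{\{R\eta_1=c_s\}}\ln\ln n+O(1).
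\]
If $R\eta_1<c_s$, the $O(1)$ term converges.
\end{lemma}

\subsubsection{Moment coordinates and their ranks}
Fix $s$, and put $c=c_s$, $J^*=K^*-s$, $\bar d=d-s$, and $B=2^s$.
Divide the rows into $B$ \emph{blocks} according to $i(y)=(y_1,\dots,y_s)$.
Let $\chi(b)$ be the vector of the products $\prod_{m\in S}b_m$ over nonempty $S\subset\{1,\dots,M\}$.
It is multi-affine, that is, affine in each variable.
Let $\chi_i(b)$ be this vector placed in the $i$th factor of $\mathcal E=(\mathbb R^{2^M-1})^B$.
For a network with $s+J$ hidden nodes, define
\[
f_J=\sum_{y\in\{0,1\}^{s+J}}\pi_y\chi_{i(y)}(b_y),\qquad\pi_y=\prod_{k=s+1}^{s+J}g(y_k,a_k).
\]
This map encodes the conditional distribution of $x$ given $y_1,\dots,y_s$.
We omit $a_1,\dots,a_s$ from its parameter, and ``node'' now means one of the other hidden nodes.
Let $u^*\in(0,1)^{\bar d}$ be the true parameter in this sense, $f^*=f_{J^*}(u^*)$, and $f=f_{J^*+R}$.
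Note that $\dim\mathcal E=\bar d+c$.

The distribution of $(x,y_1,\dots,y_s)$ is a function of $(a_1,\dots,a_s,f)$.
This function equals the true distribution only at the true value, and it is an embedding near that value.
By (R1), the volume in Lemma \ref{lem:FE} therefore satisfies
\begin{align}
v(\eps)\asymp\eps^s\,\Pi(|f-f^*|\le\eps).\label{eq:reduce}
\end{align}

Part (a) of the next lemma is the known argument with Hamming codes; see \cite{CMS}.
Part (b) differs from the usual dimension count for mixtures because it uses no derivatives in the weights.

\begin{lemma}
\label{lem:rank}
Let $H$ be a power of two, and let $b_1,\dots,b_H\in\mathbb R^M$ be generic.
\begin{description}
\item[(a)] If $HM<2^M$, the vectors $\partial_m\chi(b_k)$, together with $\chi(b_k)-\chi(b_1)$ for $k\ge2$, are linearly independent.
\item[(b)] If $HM\ge2^M$, the vectors $\partial_m\chi(b_k)$ span $\mathbb R^{2^M-1}$.
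\end{description}
Hence $f_J$ is generically an immersion if $2^JM<2^M$, and a submersion otherwise.
\end{lemma}
{\bf (Proof):}
One configuration suffices in each case.
For (a), write $H=2^J$, so that $M\le2^{M-J}-1$.
The kernel of a binary $(M-J)\times M$ matrix with distinct nonzero columns
contains $H$ vertices of the cube whose Hamming balls of radius one are disjoint.
At a vertex, $\partial_m\chi$ is the difference of $\chi$ along an edge.
The values of $\chi$ at all vertices are affinely independent, which proves (a).

For (b), we need $H$ points such that every multi-affine polynomial $P$ critical at all of them is constant.
A configuration for $(M,H)$ gives one for $(M+1,2H)$ by copying it to two parallel faces.
It thus suffices to treat $M=2^k$ and $H=2^{M-k}$. The case $M=1$ is trivial.

For $k\ge1$, let $\mathcal C\subset\{\pm1\}^{M-1}$ be the Hamming code.
It is a multiplicative group of order $H/2$ whose balls of radius one partition the cube.
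A multi-affine polynomial is critical on $\mathcal C$ exactly when it is constant on each ball.
Such polynomials therefore have a basis $P_\psi$ extending the characters $\psi$ of $\mathcal C$,
and $P_\psi(vz)=\psi(v)P_\psi(z)$ for $v\in\mathcal C$.
Put $\phi_\psi(t)=P_\psi(t,\dots,t)$.
For $\psi\ne1$, we have $\phi_\psi(0)=0$, $\phi_\psi(1)=1$, and $\phi_\psi'(1)=0$, so $\phi_\psi$ is not a monomial.
We can thus choose $t\ne0$ with $\phi_\psi(t)\phi_\psi(1/t)\ne1$ for all $\psi\ne1$.

Take the points $(v,0)$ and $(tv,1)$ for $v\in\mathcal C$. If $P$ is critical there, then
\[
P(z,0)=\sum_\psi A_\psi P_\psi(z),\qquad P(z,1)=\sum_\psi A'_\psi P_\psi(z/t).
\]
The vanishing of the last derivative gives $A_\psi=A'_\psi\phi_\psi(1/t)$ and $A'_\psi=A_\psi\phi_\psi(t)$.
Only the trivial character survives, and $P$ is constant.
The final assertion follows because $a\mapsto(\pi_y)$ is an immersion. {\bf (End of Proof)}

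\subsubsection{The prior probability of a tube}
Assume in this part that $c>0$. Then $M\ge2$ and $2^{J^*}M<2^M$.
The Zariski closure $V$ of the image of $f_{J^*}$ has dimension $\bar d$.
Call $u^*$ \emph{good} if it has the following properties:
\begin{enumerate}
\item $f^*$ is a nonsingular point of $V$ and is not a value of $f_J$ for $J<J^*$.
\item Every preimage of $f^*$ under $f_{J^*}$ in the closed cube is an interior point where $f_{J^*}$ is an immersion.
In particular, there are finitely many.
\item In each block, no nonzero multi-affine polynomial in the last $J^*$ coordinates vanishes at all $2^{J^*}$ true rows.
\end{enumerate}
The first two properties exclude a semialgebraic set of values of dimension less than $\bar d$,
and the third excludes the zeros of a nonzero determinant.
By Lemma \ref{lem:rank}, the good points contain an open set of full measure.
Fix $u^*$ in this set.
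Choose a polynomial map $\Phi:\mathcal E\to\mathbb R^c$ vanishing on $V$ such that $L=\Phi'(f^*)$ is surjective.
For a small neighborhood $U$ of $f^*$, define the tube $V_\eps=\{v\in U:|\Phi(v)|\le\eps\}$.
It is covered by $O(\eps^{-\bar d})$ balls of radius $\eps$.

In the next three lemmas, we replace $\eta_1$ in the prior by the number $\eta$ of (A$_s$), so that $R\eta\le c$.
The first lemma treats redundant nodes whose weights stay positive.
Its combination of a Jacobian bound with Young's inequality follows an idea in \cite{GHS}.

\begin{lemma}
\label{lem:active}
Let $J=J^*+j$ with $j\ge1$. For all $\eta^+>\eta$ sufficiently close to $\eta$,
\[
\Pi(f_J\in V_\eps\mid a)\le C\eps^{\min\{c,j\eta^+\}},
\]
uniformly for $a$ in a compact subset of $(0,1)^J$.
\end{lemma}
{\bf (Proof):}
Consider the part of the sum $f_J$ over some set of rows.
Let $Q$ be a nonzero minor of the matrix with columns $\partial_m\chi_{i(y)}(b_y)$,
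and let $\tilde f$ consist of the coordinates of that sum used in $Q$.
Each variable occurs affinely in at most $M-1$ columns, so $Q$ has degree at most $M-1$ in it.
Lemma \ref{lem:poly}, the area formula, and B\'ezout's theorem give, for Borel sets $A$,
\[
\vol\{b:\tilde f\in A\}\le C\rho^\gamma+C\rho^{-1}\vol A\qquad\Big(\rho>0,\ 0<\gamma<\frac1{M-1}\Big).
\]
The prior density of $b$ is in $L^p$ whenever $1-1/p<\theta$.
Optimizing $\rho$ and using H\"older's inequality, we obtain
\begin{align}
\Pi(\tilde f\in A\mid a)\le C(\vol A)^\sigma\qquad(0<\sigma<\theta/M).\label{eq:Lp}
\end{align}
In particular, $\tilde f$ has a density in $L^p$ whenever $1-1/p<\theta/M$.

Let $j_0\ge1$ be the least integer with $2^{J^*+j_0}M\ge2^M$.
If $j<j_0$, Lemma \ref{lem:rank} gives a minor of size $2^jNM$.
The corresponding projection of $V_\eps$ has volume $O(\eps^{2^jNM-\bar d})$.
Eq.~(\ref{eq:Lp}) proves the claim, since $J^*<M$ and
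\[
\theta(2^jNM-\bar d)/M>\theta(jN-1)\ge j\theta N/2\ge j\eta.
\]

Now let $j\ge j_0$. We have $\theta c/M>j_0\eta$.
For $j_0=1$, this is part of (A$_s$).
For $j_0\ge2$, the map $f_{J^*+j_0-1}$ is generically an immersion, so $c>(2^{j_0-1}-1)NM\ge j_0NM/2$.
Since $2^{j-j_0}j_0\ge j$, it follows that
\[
\sigma_0=\min\{1,j\eta^+/c\}<2^{j-j_0}\theta/M
\]
for $\eta^+$ close to $\eta$.
Split the rows into $2^{j-j_0}$ groups, each with $2^{J^*+j_0}$ rows in every block.
The group sums are independent given $a$, and Lemma \ref{lem:rank}(b) gives Eq.~(\ref{eq:Lp}) for each of them on all of $\mathcal E$.
By Young's convolution inequality, $f_J$ has a density in $L^p$ with $1-1/p=\sigma_0$.
Since $\vol V_\eps\le C\eps^c$, the claim follows. {\bf (End of Proof)}

Next, take any $w^0$ with $f(w^0)=f^*$.
By goodness, the number of its nodes with $0<a_k<1$ is $J=J^*+j$ for some $j\ge0$.
The other $r=R-j$ nodes are \emph{eliminated}.
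After flipping and renaming labels, we write their parameters as $a_1,\dots,a_r$, all zero at $w^0$.
Let $u$ be the parameter of the subnetwork in which these nodes take the value one,
and let $u^0$ be its value at $w^0$.
With $\tau=\max_{k\le r}a_k$, we have $f=f_J(u)+O(\tau)$.

\begin{lemma}
\label{lem:elim}
Let $r\ge1$ and $0<\delta<\theta$. Let $\beta_1,\dots,\beta_r\in[0,2^{j+1}\eta]$ satisfy $\sum\beta_k\le c$.
For $u$ near $u^0$, small $\tau$, and $0<\eps\le\tau$,
\begin{align}
\Pi(|\Phi(f)|\le\eps\mid u,a_1,\dots,a_r)\le C\Big(\frac\tau\eps\Big)^\delta\prod_{k=1}^r\Big(\frac\eps{a_k}\Big)^{\beta_k}.\label{eq:elim}
\end{align}
If $\sum\beta_k=c=R\eta$, the factor $(\tau/\eps)^\delta$ can be replaced by $\prod_k(\tau/a_k)^\delta$.
\end{lemma}
{\bf (Proof):}
\emph{Selection of rows.}
A row \emph{belongs to} node $k\le r$ if $k$ is the only eliminated node with value zero in it.
Each block has $2^J$ such rows, and their weights satisfy $\pi_y\asymp a_k$ and $\pi_y\le\tau$.

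The vectors $L\partial_m\chi_i(b)$ span $\mathbb R^c$ as $i,m,b$ vary.
Choose a basis $e_l=L\partial_{m_l}\chi_{i_l}(\bar b_l)$, $l=1,\dots,c$,
and let $c^{(i)}$ count the indices $l$ with $i_l=i$. We claim that
\begin{align}
2\ell\eta\,c^{(i)}\le2^{J^*}c.\label{eq:capacity}
\end{align}
Indeed, $L$ annihilates the derivatives at the true rows, so $c^{(i)}\le c'=2^M-1-2^{J^*}M$.
Also $c=Bc'-J^*$, and $c'\ge2^{J^*}-1\ge J^*$ by Lemma \ref{lem:rank}(a).
For $B\ge2$ this gives $c^{(i)}\le2c/B$, which is trivial for $B=1$.
If $K^*\ge2$, Eq.~(\ref{eq:capacity}) follows from $\ell\eta\le N/4$.
If $K^*=1$, then $B=1$ or $J^*=0$, so $c^{(i)}\le c/B$, and it follows from $\ell\eta\le N/2$.

By Eq.~(\ref{eq:capacity}), the array $H_{ik}=\ell\beta_kc^{(i)}/c$ lies in the polytope
\[
0\le H_{ik}\le2^J,\qquad\sum_kH_{ik}\le\ell c^{(i)},
\]
whose vertices are integral. If $\sum\beta_k=c$, it lies in the face where the last inequalities are equalities.
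Taking geometric means of bounds, we may therefore assume that the array is integral,
with $\beta_k=\theta\sum_iH_{ik}$.
Put $H=\sum H_{ik}$; the case $H=0$ is trivial.

Select $H_{ik}$ \emph{working} rows of node $k$ in block $i$.
Assign each to an index $l$ with $i_l=i$, using each index at most $\ell$ times.
For the last assertion of the lemma, also select one \emph{spare} row in block $i_l$ for each $l$,
among the unused rows belonging to eliminated nodes.
There are enough, because $c=R\eta$ and Eq.~(\ref{eq:capacity}) give
$(\ell+1)c^{(i)}\le2^{J^*}R\le2^Jr$.
Condition on all unselected rows, and let $v$ be their contribution to $f$.

\emph{Rescaling.}
For any integer $\ell'\ge\ell$, the prior of an entry $b_{ym}$ is at most a constant times
the sum of the laws of $z^{\ell'}$ and $1-z^{\ell'}$, with $z$ uniform on $[0,1]$.
We treat each of the finitely many resulting substitutions separately.
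In a row $y$ assigned to $l$, use the exponent $\ell$ for the entries other than $m_l$.
For the entry $m_l$, write $b_{ym_l}=b^\circ\pm z^{\ell_y}$ with $b^\circ\in\{0,1\}$.
Here $\ell_y=\ell$ for a working row and $\ell_y\ge\max\{\ell,c/\delta\}$ for a spare row.

Let $\delta_0$ be a small constant, and put $\sigma=\tau/\delta_0$, $\rho_y=\pi_y/\sigma$, and $\zeta_y=\rho_y^{1/\ell_y}z$.
The variable $\zeta_y$ lies in $[0,1]$ and has density at most $\rho_y^{-1/\ell_y}$.
Since $\chi$ is multi-affine, $f=v+\sigma W$, where
\[
W=\sum_{y\ {\rm selected}}\Big\{\pm\zeta_y^{\ell_y}\partial_{m_l}\chi_{i_l}(b_y)+\rho_y\chi_{i_l}(b_y)\big|_{b_{ym_l}=b^\circ}\Big\}.
\]
Put $t_0=\Phi(v)/\sigma$. Then
\[
\Phi(f)/\sigma=t_0+\{\Phi(v+\sigma W)-\Phi(v)\}/\sigma
\]
is a polynomial $P(t,z)$ in $t=(t_0,v-f^*,\sigma,(\rho_y))$ and in the new variables of the selected rows, denoted by $z$.
Unless the event in Eq.~(\ref{eq:elim}) is empty, $|\Phi(v)|\le C\tau$ and $|t_0|\le C\delta_0$.
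Thus $t$ is as small as we wish if we first choose $\delta_0$ and then restrict $u$ and $\tau$.
The limiting map is
\[
P(0,z)=\sum_{y\ {\rm selected}}\pm\zeta_y^{\ell_y}L\partial_{m_l}\chi_{i_l}(b_y).
\]

\emph{The limiting map.}
Let $P_0$ be the part of this sum over the working rows, and use $e_1,\dots,e_c$ as the coordinate basis.
Give each $\zeta_y$ the complex density proportional to $e^{-|\zeta_y|^{2\ell}}$,
and let the other variables be uniform on an arbitrary polydisc, all independent.
The density of $\omega=\zeta_y^\ell$ is proportional to $|\omega|^{2\theta-2}e^{-|\omega|^2}$,
whose Fourier transform decays with exponent $2\theta$.
For $\xi\in\mathbb C^c$, the polynomial $\xi\cdot L\partial_{m_l}\chi_{i_l}(b_y)$ does not involve $\zeta_y$
and has degree at most $\ell$ in each new variable.
It takes the value $\xi_l$ at a fixed point, so its norm is at least $|\xi_l|/C$.
Lemma \ref{lem:poly} gives, for $0<\theta'<\theta$,
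\[
\big|Ee^{\sqrt{-1}\,\mathrm{Re}(\xi\cdot P_0)}\big|\le C\prod_{l=1}^c|\xi_l|^{-2\theta'H_l},
\]
where $H_l\le\ell$ counts the working rows assigned to $l$.
The right-hand side is locally integrable, since $\theta'H_l<1$.
Writing a Gaussian as a Fourier integral, we obtain, uniformly in $p\in\mathbb C^c$,
\[
\Pr(|P_0-p|\le\eps)\le e\,E\,e^{-|P_0-p|^2/\eps^2}\le C\eps^{2\theta'H}.
\]
Hence $|P_0-p|^{-2\gamma}$ is locally integrable, uniformly in $p$, for every $\gamma<\theta H$.

Without spare rows, Lemma \ref{lem:stab}(a) bounds the conditional probability by
$C(\eps/\sigma)^{\theta H-\delta}\prod_y\rho_y^{-\theta}$. This is Eq.~(\ref{eq:elim}).
With spare rows, we have $\theta H=c$.
Let $\Delta$ be the Jacobian of $P$ in the $c$ spare variables $\zeta_y$.
At $t=0$, it is a polynomial in the spare rows alone, and it is nonzero because $(e_l)$ is a basis.
Lemma \ref{lem:poly} and Fubini's theorem verify the hypothesis of Lemma \ref{lem:stab}(b).
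The resulting bound is $C(\eps/\sigma)^c\prod_y\rho_y^{-1/\ell_y}$,
in which the spare rows contribute at most $C\prod_k(\tau/a_k)^\delta$. {\bf (End of Proof)}

Let $\tau_R(w)$ be the $R$th smallest of the numbers $\min\{a_k,1-a_k\}$ over all $J^*+R$ nodes.
Clearly, $\Pi(\tau_R\le\eps)\le C\eps^{R\eta}$. The rest of the tube is bounded as follows.

\begin{lemma}
\label{lem:tube}
If $U$ is small enough, then
\[
\Pi(f\in V_\eps,\ \rho<\tau_R\le2\rho)\le C\eps^\gamma\rho^{R\eta-\gamma}\qquad(0<\eps\le\rho\le1),
\]
with some $\gamma>R\eta$ if $R\eta<c$, and with $\gamma=c$ if $R\eta=c$.
\end{lemma}
{\bf (Proof):}
Choose $\eta^+$ in Lemma \ref{lem:active} for all $j\le R$, with $(R-1)\eta^+<c$.
Let $\delta>0$ be small. Put $\gamma=R\eta+\delta$ in the first case and $\gamma=c$ in the second.
By compactness of $f^{-1}(f^*)$, it suffices to work near one of its points $w^0$.
If $r=0$, Lemma \ref{lem:active} gives the bound $C\eps^\gamma$, which is enough since $\rho^{R\eta-\gamma}\ge1$.

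Let $r\ge1$ and, by symmetry, $\tau=a_1$.
Put $\beta_k=\eta-2\delta$ for $k\ge2$.
Choose $\beta_1$ so that $\sum\beta_k$ is $\gamma+\delta$ in the first case and $c$ in the second.
Then $\beta_1\le(j+1)\eta+2R\delta\le2^{j+1}\eta$.
For $\tau\ge\eps$, Lemma \ref{lem:elim} bounds the conditional probability in both cases by
\[
C(\eps/\tau)^\gamma\prod_{k\ge2}(\tau/a_k)^{\eta-\delta}.
\]
Moreover, the event forces $|\Phi(f_J(u))|\le C\max\{\tau,\eps\}$.
By Lemma \ref{lem:active}, this restricts $u$ to a set of probability at most $C\max\{\tau,\eps\}^{j\eta^+}$;
for $j=0$ the bound is trivial.
After integrating over $u$ and $a_2,\dots,a_r\le\tau$, we are left with
\[
C\eps^\gamma\tau^{j\eta^++r\eta-\gamma-1}d\tau\qquad(\tau\ge\eps).
\]
If $j=0$, then $\tau_R=\tau$ near $w^0$, and we integrate over $(\rho,2\rho]$.
If $j\ge1$, then $j\eta^++r\eta>\gamma$, so the whole integral is $O(\eps^\gamma)$.
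The region $\tau<\eps$ adds only $O(\eps^{j\eta^++r\eta})$. {\bf (End of Proof)}

\subsubsection{From the tube to the errors}
{\bf (Proof of Lemma \ref{lem:BNFE}):}
We return to the original prior.
By Lemma \ref{lem:FE} and Eq.~(\ref{eq:reduce}), we must determine $\bar v(\eps)=\Pi(|f-f^*|\le\eps)$.

\emph{The case $c\le0$.}
By Lemma \ref{lem:rank}, $f_{J^*}$ is a submersion at almost every $u^*$.
Replicating the true rows over the redundant nodes gives an interior point of $f^{-1}(f^*)$ where $f$ is a submersion.
Thus $\bar v(\eps)\ge\eps^{\bar d+c}/C$.
The differentiation theorem for measures gives $\bar v(\eps)=O(\eps^{\bar d+c})$ for almost every $f^*\in\mathcal E$,
and hence for almost every $u^*$.

From now on, let $c>0$.
Let $\mathcal O$ be a small open set of good parameters around the fixed one, on which $f_{J^*}$ is bi-Lipschitz.
Countably many such sets cover almost all parameters.
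For every event $A$, Fubini's theorem gives
\begin{align}
\int_{\mathcal O}\Pi(|f-f_{J^*}(u^*)|\le\eps,\ A)\,du^*\le C\eps^{\bar d}\,\Pi(f\in V_{C\eps},\ A).\label{eq:fubini}
\end{align}

\emph{The case $R\eta_1>c$.}
Here $\eta=c/R$, and the prior density is at most $C\tau_R^{\eta_1-\eta}$ times that with hyperparameter $\eta$.
Summing Lemma \ref{lem:tube} over dyadic $\rho$ gives $\Pi(f\in V_\eps)\le C\eps^c$.
By Eq.~(\ref{eq:fubini}) and Fatou's lemma, $\liminf\eps^{-\bar d-c}\bar v(\eps)<\infty$ almost everywhere.
By (R1), this implies $\bar v(\eps)=O(\eps^{\bar d+c})$.

For the reverse bound, (A$_s$) gives $R>M$.
Give the first $K^*$ hidden nodes their true parameters and the redundant ones the parameter $1/2$.
For a small $t>0$, set
\[
b_{ym}=b^*_{(y_1,\dots,y_{K^*})m}+(-1)^{y_{K^*+m}}t.
\]
Then $f=f^*$ by multi-affinity.
Each block contains all vertices of a box, and a multi-affine polynomial critical at these vertices is constant.
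So $f$ is a submersion at this interior point, and $\bar v(\eps)\asymp\eps^{\bar d+c}$.

\emph{A limit for $R\eta_1\le c$.}
Now $\eta=\eta_1$. For fixed $T$, consider the measure
\[
\nu_\eps^T=\eps^{-\bar d-R\eta}\,\Pi\big((f-f^*)/\eps\in\cdot\,,\ \tau_R\le T\eps\big).
\]
If $\tau_R\le T\eps$ and $f-f^*=O(\eps)$, then, after relabeling, $R$ nodes have $a_k=\eps\alpha_k$ with $\alpha_k\le T$.
By goodness, the remaining subnetwork has $u=u^0+\eps z$, where $z$ is bounded
and $u^0=(a^0,b^0)$ is one of the finitely many preimages of $f^*$.
Let $b^{(k)}$ be the table of the rows belonging to node $k$. Then, uniformly,
\begin{align}
\frac{f-f^*}\eps\to f_{J^*}'(u^0)z+\sum_{k=1}^R\alpha_kW_k,\qquad W_k=f_{J^*}(a^0,b^{(k)})-f^*.\label{eq:limit}
\end{align}
Thus $\nu^T_\eps$ converges vaguely to a nonzero measure $\nu^T$.
It is a finite sum over $u^0$, the eliminated nodes, and their fixed values.
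Each term is a positive constant times the image under Eq.~(\ref{eq:limit}) of
\[
dz\prod_{k=1}^R1_{\{0\le\alpha_k\le T\}}\alpha_k^{\eta-1}d\alpha_k\,\Pi(db^{(k)}).
\]
Because of the factor $dz$, spheres are null sets, so the masses of balls also converge.

\emph{The case $R\eta_1<c$.}
By the preceding convergence and (R1), the limit
\[
\omega_T(u^*)=\lim_{\eps\to0}\eps^{-\bar d-R\eta}\,\Pi(|f-f^*|\le\eps,\ \tau_R>T\eps)
\]
exists in $[0,\infty]$ and is nonincreasing in $T$.
Lemma \ref{lem:tube}, Eq.~(\ref{eq:fubini}), and Fatou's lemma give
$\int_{\mathcal O}\omega_T\le CT^{R\eta-\gamma}$ for large $T$.
Hence $\omega_T\to0$ almost everywhere.
Rescaling $\eps$ gives the same conclusion for balls of any radius.
Therefore $\bar v(\eps)\asymp\eps^{\bar d+R\eta}$,
and the untruncated measures converge vaguely to the locally finite measure $\lim_T\nu^T$.
After we restore $a_1,\dots,a_s$ and change coordinates, both parts of Lemma \ref{lem:FE} apply.

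\emph{The case $R\eta_1=c$.}
Lemma \ref{lem:tube} gives $\Pi(f\in V_\eps)\le C\eps^c\ln(1/\eps)$.
As before, $\bar v(\eps)=O(\eps^{\bar d+c}\ln(1/\eps))$ almost everywhere.
The order $m$ in (R1) is an integer.
To prove that this bound is sharp, it therefore suffices to show that
the $\nu^T$-mass of the unit ball tends to infinity with $T$.

Put $M'=M-J^*$. Condition (A$_s$) gives $R\ge M+1$ and $R\ge c/N\ge2^{M'}-M-1$.
Adding these, we get $R\ge2^{M'-1}$.
Take $u^0=u^*$, and let $\varsigma_k$, $k\le2^{M'-1}$, run over $\{\pm1\}^{M'-1}\times\{0\}^{J^*+1}$.
For a small $t>0$, set $b^{(k)}_y=b^*_y+t\varsigma_k$ for these $k$, and $b^{(k)}=b^*$ for the others.
Then $\sum_kW_k=0$.

The derivative of $\sum_kW_k$ in the tables is surjective.
To see this, let a multi-affine polynomial be critical at all these rows in one block.
When its last $J^*$ coordinates are fixed at those of a true row, it is constant in the first $M'$ coordinates.
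By the third property of goodness, it depends only on the last $J^*$ coordinates.
The same property, applied to its partial derivatives, shows that it is constant.

Consequently, near these tables and $\alpha=(1,\dots,1)$,
the set $\{|L\sum\alpha_kW_k|\le2^{-l}\eps_0\}$ has measure at least $2^{-lc}/C$ for all $l\ge0$,
where $\eps_0$ is a small constant.
Dilating $\alpha$ by $2^l$ multiplies the measure by $2^{lR\eta}=2^{lc}$, and the dilated sets are disjoint.
Since $\ker L$ is the image of $f'_{J^*}(u^*)$, integration in $z$ shows that
each dilated set contributes at least a fixed positive mass to the unit ball.
Hence $\bar v(\eps)\asymp\eps^{\bar d+c}\ln(1/\eps)$. {\bf (End of Proof)}

\medskip
{\bf (Proof of Theorem \ref{th:main}):}
The function $Z_C$ is the complete-data marginal likelihood of the regular network with $K^*$ hidden nodes,
multiplied by $\{\int(1-a_K)^nd\Pi\}^R\asymp n^{-R\eta_1}$.
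Thus $F_C(n)=(d/2+R\eta_1)\ln n+O(1)$, with the coefficient found in \cite{Y}.
Eq.~(\ref{eq:rel}) and Lemma \ref{lem:BNFE} now give Eqs.~(\ref{eq:r1}) and (\ref{eq:three}), with $\Gamma_s$ finite.

For the lower bound on $\Gamma_s$, we may assume $a^*_k\ne1/2$.
Consider the event that, in every target dimension, the more probable label has a strict majority.
Its true probability tends to one.
Its estimated probability given $X^n$ is at most $2^{-s}$, since $Z_s$ is invariant under flipping each dimension.
The data processing inequality gives $\Gamma_s\ge s\ln2$.

Finally, let $R\eta_1<c_0$ and $M\ge2K^*+1$.
Then a mixture of $N$ Bernoulli products with positive weights and generic rows
determines its weights and rows up to a permutation \cite[Theorem 4 and Corollary 5]{AMR}.
For generic $a^*$, a permutation of $\{0,1\}^{K^*}$ that carries the true weights to a product distribution
does so for all product distributions, because this is an algebraic condition.
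Taking logarithms, we see that it preserves affine functions.
The only nonconstant affine functions with values in $\{0,1\}$ are $y_k$ and $1-y_k$,
so it permutes and flips the nodes.
The $N$ components are generically linearly independent.
Hence the relabeled parameter preserves $q_s(w^*)$ exactly when the relabeling fixes $y_1,\dots,y_s$.

By symmetry of the prior, the limiting measure in Lemma \ref{lem:FE} is therefore a sum of
\[
\mathcal N_s=2^R\binom{K-s}R\,2^{K^*-s}(K^*-s)!=\frac{2^{K-s}(K-s)!}{R!}
\]
identical terms.
Integration over the $d$ tangent directions gives the factor $(2\pi)^{d/2}(\det I_s)^{-1/2}e^{\|G'\|^2/2}$,
where $G'$ is the tangential part of $G$ and $E\|G'\|^2=d$.
The remaining integral is $\Xi_s$. Thus
\[
F_s(n)-\frac{d+R\eta_1}2\ln n\to\frac12\ln\det I_s-\ln\mathcal N_s-E[\ln\Xi_s]+\mathrm{const},
\]
where the constant does not depend on $s$ and the limit is finite.
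Subtracting the case $s=0$ gives Eq.~(\ref{eq:Gamma}). {\bf (End of Proof)}

\section{Discussion}
\label{sec:dis}
\subsection{Phase Transition of the Errors}
Eliminating the redundant nodes costs $\frac12(d+R\eta_1)\ln n$ in free energy, whether or not labels are observed.
Using them to fit an unrestricted conditional distribution of $x$ costs $\frac12(d+c_s)\ln n$,
which grows with the number of observed labels.
When $d+R\eta_1<2^M-1$, both free energies in Eq.~(\ref{eq:rel}) choose elimination, and their divergent terms cancel.
At equality, every dyadic scale of the redundant weights contributes to $Z_0$, which produces $\ln\ln n$.
Beyond it, the two free energies have different coefficients.

The first two phases are counterexamples to Lemma 10 of \cite{Y} for the marginal-type errors.
The proof given there infers a strict inequality of poles from a pointwise inequality of KL divergences,
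but only the weak inequality follows.
For $D_{r1}(n)$, Eq.~(\ref{eq:r1}) confirms the positivity.
The upper bounds in Theorem 13 of \cite{Y} use a lower bound of $\frac d2\ln n$ on the leading term of $F_0(n)$.
They therefore require $d\le2^M-1$, whereas Theorem \ref{th:main} also covers larger true networks.

\subsection{Symmetry and the Range of the Result}
The first term of Eq.~(\ref{eq:Gamma}) is the information gain known from the regular case \cite{Y14,Y}.
The second counts the ways to choose and orient the $s$ target nodes.
The last two terms give the effect of redundant weights of size $n^{-1/2}$.

Some condition on the hyperparameters is necessary in Lemma \ref{lem:BNFE}.
Take $s=K^*$ and $R=1$, and keep $a_K$ near $1/2$.
In each block, let the weighted mean of the two rows be within $\eps$ of the true row,
and let their difference be at most $\sqrt\eps$.
Then $f-f^*=O(\eps)$, so the coefficient of $F_s(n)$ is at most $d/2+NM/4$.
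For $M\ge3$ and $\eta_1>NM/2$, this is smaller than the value in the lemma.
We do not claim that (A$_s$) is the weakest sufficient condition.

\section{Conclusions}
\label{sec:conc}
We determined the joint-type and marginal-type errors of two-layered binary Bayesian networks
up to $O(1/n)$, for arbitrary numbers of true and redundant hidden nodes under Condition (A$_s$).
In this range, the marginal-type error keeps the order $1/n$ of a regular model
exactly when $d+(K-K^*)\eta_1<2^M-1$.
The errors outside this range of hyperparameters, and those at the exceptional true parameters,
are not determined here.

\end{document}
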